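# Tree-width and continuous low rank positive semidefinite matrix completions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial matrix with pattern $G$ that has a positive semidefinite completion can be represented by vectors of dimension $\mathrm{gd}(G)$, the Gram dimension of $G$. We ask which dimension is needed if the vectors must depend continuously on the specified entries, as these range over the interior of the completable cone. We show that the answer is exactly $\mathrm{tw}(G)+1$ for every graph. Tree-width also determines the rank of continuous completions in every class of graphs closed under disjoint unions, although each single graph has a continuous completion within the Barvinok–Pataki rank bound. We prove the Euclidean analogue for graphs whose cycle space is spanned by triangles, and for all graphs in dimension at most three. In particular, the 3-realizable graphs $V_8$ and $C_5\times C_2$ cannot be realized continuously in $\mathbb R^3$.

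## 1 Introduction

Let $G=(V=[n],E)$ be a graph, and let $\pi$ send a real symmetric $n\times n$ matrix to the list of its entries on the diagonal and on $E$. Write $\mathcal S_+(G)$ and $\mathcal S_{++}(G)$ for the images under $\pi$ of the positive semidefinite (psd) and the positive definite matrices. The second cone is the interior of the first. A *Gram representation* of $a\in\mathcal S_+(G)$ in $\mathbb R^k$ is a family $p_1,\dots,p_n\in\mathbb R^k$ whose Gram matrix is mapped to $a$.

Laurent and Varvitsiotis [13] introduced the *Gram dimension* $\mathrm{gd}(G)$, the least $k$ for which every $a\in\mathcal S_+(G)$ has such a representation. They give two general upper bounds. The first, $\mathrm{gd}(G)\le\mathrm{tw}(G)+1$, comes from gluing along cliques as in [9]. The second is the bound of Barvinok [3] and Pataki [17]:

$$\binom{\mathrm{gd}(G)+1}{2}\le |V|+|E|. \tag{1}$$

The main result of [13] is that $\mathrm{gd}(G)\le4$ exactly when $G$ has neither $K_5$ nor $K_{2,2,2}$ as a minor. Most of its proof goes into beating the tree-width bound for the Wagner graph $V_8$ and the pentagonal prism $C_5\times C_2$. This requires a case analysis, and [13] ends by discussing the difficulty of turning it into an algorithm.

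In this paper we ask whether the tree-width bound can ever be beaten stably, so that a small change in the data causes only a small change in the vectors.

**Definition 1.** A *continuous Gram representation* of $G$ in $\mathbb R^k$ is a continuous map assigning to each $a\in\mathcal S_{++}(G)$ a Gram representation of $a$ in $\mathbb R^k$. The least $k$ for which one exists is the *continuous Gram dimension* $\mathrm{cgd}(G)$. A *continuous completion* is a continuous map $Y$ on $\mathcal S_{++}(G)$ with $Y(a)\succeq0$ and $\pi(Y(a))=a$. Its *rank* is $\max_a\operatorname{rank}Y(a)$.

The boundary of the cone has to be left out. On the path $1,2,3$, the data $a_{11}=a_{33}=1$, $a_{22}=t^2$, $a_{12}=t$, $a_{23}=\pm t$ force $Y_{13}=\pm1$, and both choices have the same limit as $t\to0$.

**Main Theorem.** *For a graph $G$ and an integer $k\ge1$ the following are equivalent.*

1. *$G$ has a continuous Gram representation in $\mathbb R^k$.*
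2. *The disjoint union of $k+1$ copies of $G$ has a continuous completion of rank at most $k$.*
3. *$\mathrm{tw}(G)\le k-1$.*

*In particular, $\mathrm{cgd}(G)=\mathrm{tw}(G)+1$.*

Thus every method that beats the tree-width bound is discontinuous, and the cost of continuity can be large. A cubic expander has $\mathrm{gd}(G)\le\sqrt{5n}$ by (1), whereas $\mathrm{cgd}(G)=\Omega(n)$. For good expanders the linear lower bound holds even for well-conditioned data and approximate representations (Theorem 6).

The second assertion shows that the obstruction concerns the completed matrix as well as its factorization. The copies are needed there: we prove that (1) can always be achieved by a continuous completion (Theorem 4).

The same question can be asked about the Euclidean realizations of Belk and Connelly [4,5]. They showed that $K_5$ and $K_{2,2,2}$ are the forbidden minors for realizability in $\mathbb R^3$. We show that a graph is continuously realizable in $\mathbb R^3$ if and only if its tree-width is at most three. For graphs whose cycle space is spanned by triangles, such as planar triangulations, we settle all dimensions (Theorem 3).

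To our knowledge these questions have not been considered before. The lower bounds in [13,14,16] come from single instances with a unique completion, so they cannot exceed (1). The closest result we know is due to Dym, Lawrence and Siegel [7]: for $n>k$, one cannot choose continuously a representative in each $O(k)$-orbit of $n$-tuples in $\mathbb R^k$. This concerns fully specified singular matrices, and no graph is involved. Our proof combines a Borsuk–Ulam theorem of Fadell and Husseini [8] with the havens of Seymour and Thomas [18]. Antipodality and connectivity of supports were used earlier in the theory of the Colin de Verdière number, see [10,11,15].

**Contents of the paper.** Section 2 contains the upper bounds, reduces the Main Theorem to Theorem 1, and states the Euclidean results. Section 3 proves Theorem 1 and treats expanders. Section 4 proves the Euclidean lower bounds, and Section 5 describes what remains open.

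## 2 Preliminaries

### 2.1 Basic definitions and properties

We denote by $\mathbf S^w$ the unit sphere in $\mathbb R^{w+1}$, by $\mathbf e_i$ the standard unit vectors, and by $X[B]$ a principal submatrix of $X$. A graph of tree-width $w$ is a spanning subgraph of a *$w$-tree*. The nodes of a $w$-tree can be ordered so that the first $w+1$ form a clique, and the earlier neighbors of each further node $i$ form a clique $B_i$ of size $w$.

**Lemma 1.** *Let $\pi$ be a surjective linear map between Euclidean spaces, and let $U$ be an open convex subset of its domain. There is a continuous map $X:\pi(U)\to U$ with $\pi(X(a))=a$.*

*Proof.* Near each point of $\pi(U)$ there is an affine right inverse of $\pi$ with values in $U$. Combine these by a partition of unity. ∎

Hence a positive definite completion $X(a)$ can be chosen continuously. It follows that $\mathrm{cgd}(G)$ would not change if the input were a full positive definite matrix. The next lemma is the usual gluing argument, with an orientation to fix the choices.

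**Lemma 2.** *For every graph, $\mathrm{cgd}(G)\le\mathrm{tw}(G)+1$.*

*Proof.* Set $k=\mathrm{tw}(G)+1$ and $X=X(a)$, and fix a $(k-1)$-tree containing $G$ as above. We construct vectors whose Gram matrix agrees with $X$ on the diagonal and on all edges of the $(k-1)$-tree.

Let $p_1,\dots,p_k$ be the columns of $X[\{1,\dots,k\}]^{1/2}$. For $i>k$, let $P$ be the matrix with columns $p_j$, $j\in B_i$. By induction $P^TP=X[B_i]\succ0$, so there is a unique unit vector $\nu$ with $P^T\nu=0$ and $\det(P,\nu)>0$. With $b=(X_{ji})_{j\in B_i}$, put

$$p_i=P\,X[B_i]^{-1}b+\bigl(X_{ii}-b^TX[B_i]^{-1}b\bigr)^{1/2}\,\nu. \tag{2}$$

Then $P^Tp_i=b$ and $\|p_i\|^2=X_{ii}$. Each step is continuous in $X$. ∎

### 2.2 Characterizing the continuous Gram dimension

The following lower bound will be proved in Section 3.

**Theorem 1.** *Suppose that $G$ contains node-disjoint subgraphs $G_0,\dots,G_w$ with $\mathrm{tw}(G_r)\ge r$ for each $r$. Then every continuous completion for $G$ has rank at least $w+1$.*

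*Proof of the Main Theorem.* Lemma 2 gives $3\Rightarrow1$. For $1\Rightarrow2$, represent each copy in the same space $\mathbb R^k$ and take the Gram matrix of all the vectors. Theorem 1 with $w=k$ gives $2\Rightarrow3$. ∎

For $w\le2$, the only forbidden minor for tree-width at most $w$ is $K_{w+2}$. The next case is also known.

**Theorem 2** [2]. *A graph has tree-width at most three if and only if none of $K_5$, $K_{2,2,2}$, $V_8$ and $C_5\times C_2$ is a minor of it.*

These four graphs are therefore the forbidden minors for $\mathrm{cgd}(G)\le4$. For the last two, two copies already rule out a continuous completion of rank four.

**Corollary 1.** *If $\mathrm{gd}(G)=k\le\mathrm{tw}(G)$, then the disjoint union of two copies of $G$ has no continuous completion of rank at most $k$.*

*Proof.* The partial matrices with a psd completion of rank less than $k$ form a closed set. So some $b\in\mathcal S_{++}(G)$ has no such completion. Suppose that $Y$ is a continuous completion of rank at most $k$ for the two copies, and fix the data $b$ on the second copy.

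Then $Y(a,b)$ has rank exactly $k$ for all $a\in\mathcal S_{++}(G)$. Its column spaces form a vector bundle over a convex set, so they have orthonormal bases $U(a)\in\mathbb R^{n'\times k}$, $n'=2n$, depending continuously on $a$. The first $n$ columns of $U(a)^TY(a,b)^{1/2}$ form a continuous Gram representation of $G$ in $\mathbb R^k$. This contradicts the Main Theorem. ∎

### 2.3 Links to Euclidean realizability

**Definition 2.** Let $\mathrm{EDM}_{++}(G)\subseteq\mathbb R^E$ consist of the vectors $(\|p_i-p_j\|^2)_{ij\in E}$ with $p_1,\dots,p_n$ affinely independent. A *continuous realization* of $G$ in $\mathbb R^d$ assigns continuously to each such vector $n$ points of $\mathbb R^d$ with these squared edge lengths. The least possible $d\ge0$ is denoted by $\mathrm{ced}(G)$.

**Lemma 3.** *For every graph, $\mathrm{ced}(G)\le\mathrm{tw}(G)$.*

*Proof.* We may assume $d=\mathrm{tw}(G)\ge1$. The squared distance matrices of affinely independent configurations form an open convex cone, so Lemma 1 supplies all missing distances continuously. Fix a $d$-tree containing $G$. Put its first node at the origin, and place the next $d$ nodes using the square root of their Gram matrix. To place a further node $i$, take the first node of $B_i$ as origin and apply (2), with $k=d$, to the other $d-1$ nodes of $B_i$. ∎

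**Theorem 3.**

*(i) If the triangles of $G$ span its cycle space over $\mathbb F_2$, then $\mathrm{ced}(G)=\mathrm{tw}(G)$.*

*(ii) For every graph $G$ and every $d\le3$, we have $\mathrm{ced}(G)\le d$ if and only if $\mathrm{tw}(G)\le d$.*

The proof occupies Section 4. Part (i) covers the 1-skeleton of every simply connected simplicial complex. It also covers the suspension $\nabla G$, obtained by adding a node adjacent to all others. Placing that node at the origin shows that $\mathrm{ced}(\nabla G)=\mathrm{cgd}(G)$.

### 2.4 Relation with the Barvinok–Pataki bound

We now show that (1) survives for continuous completions. The choice of a generic cost matrix by a dimension count is standard, see [1]. We add a small quadratic term to make the optimal solution continuous.

**Theorem 4.** *If $\binom{r+2}{2}>|V|+|E|$, then $G$ has a continuous completion of rank at most $r$.*

*Proof.* We may assume $r<n$. Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and on $E$. The symmetric matrices of corank at least $r+1$ form a closed algebraic set $\mathcal Z$ of codimension $\binom{r+2}2>\dim\mathcal L$. So we can fix a symmetric matrix $C\notin\mathcal Z+\mathcal L$.

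For $a\in\mathcal S_{++}(G)$ and $0<\eta\le1$, let $Y(a,\eta)$ be the unique psd completion of $a$ minimizing $\langle C,Y\rangle+\frac\eta2\langle Y,Y\rangle$. The program is strictly feasible. Hence a psd completion $Y$ is optimal if and only if there is a matrix $Z$ with

$$Z\succeq0,\qquad\langle Z,Y\rangle=0,\qquad C+\eta Y-Z\in\mathcal L. \tag{3}$$

Let $X(a)\succ0$ be as in Lemma 1. Since $X(a)-Y$ is orthogonal to $\mathcal L$,

$$\langle Z,X(a)\rangle=\langle C+\eta Y,\;X(a)-Y\rangle .$$

Thus both $Y$ and $Z$ stay bounded when $a$ ranges over a compact set $K\subset\mathcal S_{++}(G)$. Passing to limits in (3) and using uniqueness, we see that $Y(a,\eta)$ is continuous.

We claim that there is $\eta_K\in(0,1]$ with $\operatorname{rank}Y(a,\eta)\le r$ for all $a\in K$ and $\eta\le\eta_K$. Indeed, $\operatorname{rank}Y>r$ implies $Z\in\mathcal Z$. If this happened along a sequence with $\eta\to0$, a limit point of the matrices $Z$ would show that $C\in\mathcal Z+\mathcal L$.

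Finally, take a locally finite partition of unity $(\varphi_j)$ on $\mathcal S_{++}(G)$ with compact supports $K_j$, and set $\eta(a)=\sum_j\varphi_j(a)\eta_{K_j}$. Then $\eta(a)\le\eta_{K_j}$ for some $j$ with $a\in K_j$. So $Y(a,\eta(a))$ is the required completion. ∎

In particular, $N$ copies of a cubic graph have a continuous completion of rank at most $\sqrt{5Nn}$. For a cubic expander and $k=\mathrm{tw}(G)=\Omega(n)$, this is at most $k$ for all $N\le k^2/(5n)$. The number $k+1$ of copies in the Main Theorem is therefore optimal up to a constant factor.

## 3 Bounding the continuous Gram dimension

Our approach is as follows. The vectors $f$ and $-f$ give the same data $\pi(ff^T)$. In a Gram representation of these data, $p_i/f_i$ is a constant unit vector on each connected component of the support of $f$. Large tree-width allows us to select one component consistently as $f$ runs over a sphere. A continuous representation in $\mathbb R^k$ would then give an odd map from this sphere to $\mathbf S^{k-1}$. For completions only inner products are available, so we use several spheres and make the resulting unit vectors orthogonal.

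### 3.1 Havens

Two sets of nodes *touch* if they intersect or are joined by an edge.

**Theorem 5** (Seymour and Thomas [18]). *If $\mathrm{tw}(G)\ge w$, one can assign to every $Z\subseteq V$ with $|Z|\le w$ the node set $\beta(Z)$ of a component of $G\setminus Z$, so that any two of the sets $\beta(Z)$ touch.*

Such a map $\beta$ is called a *haven*. It satisfies

$$Z\subseteq Z'\ \Longrightarrow\ \beta(Z')\subseteq\beta(Z), \tag{4}$$

because $\beta(Z')$ is connected, avoids $Z$ and touches $\beta(Z)$.

### 3.2 Useful lemmas

Suppose that finitely many open sets $U_i=-U_i$ cover a sphere. By averaging over $x\mapsto-x$ we obtain an *even partition of unity*: continuous even functions $\lambda_i\ge0$ with sum $1$, the closed support of $\lambda_i$ lying in $U_i$. For $g$ continuous on $U_i$, the product $\lambda_ig$ is extended by zero and is continuous on the whole sphere.

For $x=(x_0,\dots,x_w)\in\mathbf S^w$ define $f(x)\in\mathbb R^n$ by

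$$f_i(x)=\sum_{j=0}^wx_j\,i^{\,j}. \tag{5}$$

The map $f$ is odd, and $f(x)$ has at most $w$ zero coordinates.

**Lemma 4.** *If $\mathrm{tw}(G)\ge w$, there is a continuous odd map $c:\mathbf S^w\to\mathbb R^n$ such that $c(x)^TYc(x)=1$ for every $x$ and every psd completion $Y$ of $\pi(f(x)f(x)^T)$.*

*Proof.* Let $\beta$ be a haven, and put

$$Z(x)=\{i:f_i(x)=0\},\qquad U_i=\{x:i\in\beta(Z(x))\}.$$

For $x'$ near $x$ we have $Z(x')\subseteq Z(x)$, so $U_i$ is open by (4). The sets $U_i$ are symmetric and cover $\mathbf S^w$, and $f_i$ does not vanish on $U_i$. Take an even partition of unity and set $c_i=\lambda_i/f_i$.

Fix $x$, and let $p_1,\dots,p_n$ have Gram matrix $Y$. If $ij$ is an edge with $f_if_j\ne0$, then $p_i/f_i$ and $p_j/f_j$ are unit vectors with inner product $1$, so they are equal. Hence $p_i/f_i$ is the same unit vector $z$ for all $i\in\beta(Z(x))$. Only these nodes can have $\lambda_i(x)>0$, and so $\sum_ic_i(x)p_i=z$. ∎

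The next lemma is due to Fadell and Husseini [8]. We recall the short proof.

**Lemma 5.** *Let $T=\mathbf S^0\times\dots\times\mathbf S^w$, and let $g_{rs}:T\to\mathbb R$ be continuous for $0\le r<s\le w$. Suppose that $g_{rs}$ is odd in each of the factors $r$ and $s$, and even in every other factor. Then the functions $g_{rs}$ have a common zero.*

*Proof.* They form a section of $\bigoplus_{r<s}L_r\otimes L_s$ over $\prod_r\mathbb{RP}^r$, where $L_r$ is the tautological line bundle of the $r$-th factor. The mod 2 cohomology ring of the base is $\mathbb F_2[t_0,\dots,t_w]/(t_0,t_1^2,\dots,t_w^{w+1})$. By the Vandermonde identity, the top Stiefel–Whitney class of the bundle is

$$\prod_{r<s}(t_r+t_s)=\sum_\rho\prod_rt_r^{\rho(r)},$$

where $\rho$ runs over the permutations of $\{0,\dots,w\}$. A term is nonzero exactly when $\rho(r)\le r$ for all $r$, that is, when $\rho$ is the identity. So the class is nonzero, and every section has a zero. ∎

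### 3.3 Proof of Theorem 1

Let $Y$ be a continuous completion for $G$. Apply (5) and Lemma 4 to $G_r$ and $\mathbf S^r$, and extend the resulting vectors $f^r,c^r$ by zeros to $\mathbb R^n$. We regard them as functions on $T$ that depend only on the $r$-th factor. For $x\in T$ and $\varepsilon>0$ put

$$X(x)=\sum_{r=0}^wf^r(x)f^r(x)^T,\qquad Y_\varepsilon(x)=Y\bigl(\pi(X(x)+\varepsilon I)\bigr).$$

The matrix $Y_\varepsilon(x)$ is even in every factor. Lemma 5 therefore gives a point $x_\varepsilon$ at which $(c^r)^TY_\varepsilon c^s=0$ for all $r<s$.

The matrices $Y_\varepsilon(x_\varepsilon)$ are psd with bounded diagonal. Along some sequence $\varepsilon\to0$ we thus have $x_\varepsilon\to x$ and $Y_\varepsilon(x_\varepsilon)\to Y^*$, where $Y^*$ is a psd completion of $\pi(X(x))$. At the point $x$ we have $(c^r)^TY^*c^s=0$ for $r\ne s$. Since the $G_r$ are disjoint, Lemma 4 also gives $(c^r)^TY^*c^r=1$.

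Hence $\operatorname{rank}Y^*\ge w+1$. The matrices of rank at most $w$ form a closed set, so some $Y_\varepsilon(x_\varepsilon)$ has rank at least $w+1$. ∎

### 3.4 Well-conditioned data

The preceding proof works near the boundary of $\mathcal S_+(G)$. For good expanders the obstruction is also present well inside the cone. Write $\kappa(s)=\max\{-1,\min\{1,s\}\}$.

**Theorem 6.** *Let $G$ be $\Delta$-regular, with second largest adjacency eigenvalue at most $\theta$, where $\theta\ge0$. Let $0<t<1$ and $\delta\ge0$. Consider the data $a=\pi(tX+(1-t)I)$, with $X\succeq0$ of unit diagonal. Suppose that unit vectors $p_i\in\mathbb R^k$ can be chosen continuously in $a$ so that $|p_i^Tp_j-a_{ij}|\le\delta$ for all $ij\in E$. Then*

$$k\ge\frac n2\Bigl(1-\frac{\theta/\Delta+\delta}{t}\Bigr).$$

*Proof.* Assume $k<n$ and use (5) with $w=k$. By compactness there is $\eta>0$ such that, for every $x$, at most $k$ indices satisfy $|f_i(x)|<\eta$. Put $y_i=\kappa(f_i(x)/\eta)$ and $X(x)=yy^T+\mathrm{Diag}(1-y_i^2)$.

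The vectors $p_i$ chosen for $X(x)$ are even in $x$. By the Borsuk–Ulam theorem, the odd map $\sum_iy_ip_i$ from $\mathbf S^k$ to $\mathbb R^k$ has a zero. There, each coordinate of $(y_ip_i)_{i\in V}$ is orthogonal to the all-ones vector, so

$$\theta n\ \ge\ 2\sum_{ij\in E}y_iy_j\,p_i^Tp_j\ \ge\ 2t\sum_{ij\in E}y_i^2y_j^2-\delta\Delta n\ \ge\ t\Delta(n-2k)-\delta\Delta n .$$

This gives the bound. ∎

For cubic Ramanujan graphs [6] we may take $\theta=2\sqrt2$, $t=0.97$ and $\delta=0.01$, which gives $k>n/120$. All the data involved have a completion with least eigenvalue at least $0.03$. Without continuity, dimension $O(\log n)$ suffices at this accuracy [12].

## 4 Obstructions to continuous Euclidean realizations

In this section we prove Theorem 3. A configuration $q$ of a graph $H$ *realizes* a squared distance matrix $D$ if $\|q_i-q_j\|^2=D_{ij}$ for all edges $ij$ of $H$.

### 4.1 Passing to minors and to degenerate data

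**Lemma 6.** *Let $\mathrm{ced}(G)\le d$ and let $H$ be a connected minor of $G$. Let $D(x)$ be a squared Euclidean distance matrix on $V(H)$ depending continuously on a point $x$ of a compact metric space $K$. Let $\Phi:K\times(\mathbb R^d)^{V(H)}\to\mathbb R^m$ be continuous and invariant under translations of the configuration. Suppose that $\Phi(x,q)\ne0$ whenever $q$ realizes $D(x)$.*

*Then there are configurations $q(x)$, continuous in $x$ and depending only on $D(x)$, such that $\Phi(x,q(x))\ne0$ for all $x$.*

*Proof.* Fix connected branch sets $W_i$, $i\in V(H)$, for the minor, and a map $h:V(G)\to V(H)$ sending each $W_i$ to $i$. For $\varepsilon>0$, give each edge $uv$ of $G$ the squared length $D(x)_{h(u)h(v)}+\varepsilon$. This vector lies in $\mathrm{EDM}_{++}(G)$, as one sees by appending $\sqrt{\varepsilon/2}\,\mathbf e_u$ to the point of each node $u$. Apply a continuous realization in $\mathbb R^d$ and keep the position of one fixed node of each $W_i$. Call the result $q_\varepsilon(x)$.

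Suppose that $\Phi(x_\varepsilon,q_\varepsilon(x_\varepsilon))=0$ along a sequence $\varepsilon\to0$. The set $\bigcup_iW_i$ is connected, so its positions are bounded up to translation. Passing to a subsequence and translating, we may assume that they converge and that $x_\varepsilon\to x$. The limit is constant on each $W_i$. It thus gives a realization $q$ of $D(x)$ with $\Phi(x,q)=0$, a contradiction. So $q_\varepsilon$ works for small $\varepsilon$. ∎

**Definition 3.** A *$d$-witness* for $H$ is a pair of continuous odd maps $y,c:\mathbf S^d\to\mathbb R^{V(H)}$ with $\sum_ic_i=0$ and the following property. If points $q_i$ of a Euclidean space satisfy $\|q_i-q_j\|=|y_i(x)-y_j(x)|$ on all edges of $H$, then $\sum_ic_i(x)q_i\ne0$.

**Lemma 7.** *If a connected minor of $G$ has a $d$-witness, then $\mathrm{ced}(G)>d$.*

*Proof.* Otherwise apply Lemma 6 with $D(x)_{ij}=(y_i(x)-y_j(x))^2$ and $\Phi(x,q)=\sum_ic_i(x)q_i$. As $D$ is even, $\Phi(x,q(x))$ is an odd map $\mathbf S^d\to\mathbb R^d$ without zeros. This contradicts the Borsuk–Ulam theorem. ∎

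### 4.2 Graphs whose cycle space is spanned by triangles

**Theorem 7.** *Let $H$ be connected, with $\mathrm{tw}(H)\ge w\ge1$ and with cycle space spanned by triangles. Then $H$ has a $(w-1)$-witness.*

*Proof.* Number the nodes $1,2,\dots$, and put $y_i(x)=\sum_{j=1}^wx_ji^{\,j}$ for $x\in\mathbf S^{w-1}$. Let $F=F(x)$ be the set of edges $ij$ with $y_i=y_j$, and call the components of $(V(H),F)$ *clusters*. A nonconstant polynomial of degree at most $w$ takes no value more than $w$ times, so every cluster has at most $w$ nodes.

Let $\beta$ be a haven. Call an edge *central at $x$* if it is not in $F$ and has an end in $\beta(C)$ for every cluster $C$. A small change of $x$ can only split clusters. By (4), the set $U_e$ of points at which $e$ is central is therefore open. It is also symmetric.

Contracting the clusters gives a connected loopless multigraph $\Gamma$ with at least two nodes and with edge set $E(H)\setminus F$.

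*The central edges are the edges of one block of $\Gamma$.* The incidence graph between the nodes and the blocks of $\Gamma$ is a tree $\mathcal T$. For a cluster $C$, the components of $\mathcal T\setminus C$ correspond to those of $\Gamma\setminus C$, and hence to those of $H\setminus C$. Let $\mathcal T_C$ be the one corresponding to $\beta(C)$. An edge outside $F$ has an end in $\beta(C)$ exactly when its block lies in $\mathcal T_C$.

Any two subtrees $\mathcal T_C,\mathcal T_{C'}$ meet. Indeed, $\beta(C)$ and $\beta(C')$ are unions of clusters and they touch. So either they share a cluster, or they are joined by an edge outside $F$, whose block lies in both subtrees. By the Helly property of subtrees, $\bigcap_C\mathcal T_C$ is a nonempty subtree. It contains no cluster, because $C\notin\mathcal T_C$. Thus it is a single block, as claimed. In particular, the sets $U_e$ cover the sphere.

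Now let $q$ have the same edge lengths as $y$. For $e=ij\notin F$ consider the unit vector

$$z_e=\frac{q_i-q_j}{y_i-y_j}.$$

*The vector $z_e$ is constant on each block of $\Gamma$.* On a triangle $R$ of $H$, the configuration $q$ is congruent to the collinear configuration $y$. So $z_e$ is constant on $R\setminus F$.

Let $K$ be a circuit of $\Gamma$, possibly of length two. It extends through the clusters to a circuit of $H$, which is a sum of triangles. Hence $K$ is a sum of sets $R\setminus F$, each of which belongs to the cycle space of $\Gamma$. For a fixed vector $z$, the set $\{e\in K:z_e=z\}$ is the sum of those terms on which $z_e=z$. It belongs to the cycle space and is contained in the circuit $K$, so it is empty or equal to $K$. Since any two edges of a block lie on a common circuit, the claim follows.

Take an even partition of unity for the sets $U_e$, and set

$$c(x)=\sum_{e=ij}\lambda_e(x)\,\frac{\mathbf e_i-\mathbf e_j}{y_i(x)-y_j(x)}.$$

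This map is odd and its coordinates sum to zero. By the two claims, $\sum_ic_iq_i=\sum_e\lambda_ez_e$ is a unit vector. ∎

### 4.3 The graph $V_8$ has no continuous realization in $\mathbb R^3$

The graph $V_8$ has node set $\mathbb Z_8$ and edges $\{i,i+1\}$ and $\{i,i+4\}$. For $y\in\mathbb R^8$ put $A(y)=\{i:y_i>0\}$ and $B(y)=\{i:y_i<0\}$. Call $y$ *good* if both sets are connected and some edge joins them.

It is known [11] that $V_8$ carries a four-dimensional space of vectors with connected positive supports. We need the joining edge as well, and obtain it by a modification near four points.

**Lemma 8.** *There is a continuous odd map $y:\mathbf S^3\to\mathbb R^8$ all of whose values are good.*

*Proof.* Define a symmetric matrix $M$ by

$$(Mx)_i=\sqrt2\,(x_{i-1}+x_{i+1})+x_{i+4}-x_i .$$

Its eigenvalues on the Fourier modes $0,\pm1,\pm2,\pm3,4$ are $2\sqrt2,\,0,\,0,\,-4,\,-2\sqrt2$. So $M$ is negative semidefinite on $\mathbf 1^\perp$, and $\ker M$ has dimension four. Every kernel vector sums to zero over the even nodes and over the odd nodes. Identify $\mathbf S^3$ with the unit sphere of $\ker M$. Let $u=\frac12(1,0,-1,0,1,0,-1,0)$ and let $u'$ be its shift by one node.

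We claim that every $x\in\mathbf S^3$ other than $\pm u,\pm u'$ is good. Write $A=A(x)$ and $B=B(x)$, and let $x_K$ denote the restriction of $x$ to $K$, extended by zeros.

Suppose first that an edge joins $A$ and $B$. We argue as in [10]. For a component $K$ of $A$, the equation $Mx=0$ gives $x_K^TMx_K=-x_K^TMx_B\ge0$, with strict inequality if $K$ has a neighbor in $B$. Choose such a $K$. If $A$ had another component $K'$, then some $v=x_K-sx_{K'}$ would lie in $\mathbf 1^\perp$ and satisfy $v^TMv>0$, which is impossible. So $A$ is connected, and likewise $B$.

Suppose now that no edge joins $A$ and $B$. Then every $i$ in the support of $x$ satisfies

$$|x_i|=\sqrt2\,(|x_{i-1}|+|x_{i+1}|)+|x_{i+4}|.$$

If $i$ and $i+1$ were both in the support, we would get $|x_i|\ge\sqrt2|x_{i+1}|\ge2|x_i|$. Hence $x_i\ne0$ implies $x_{i\pm1}=0$ and $x_{i+4}=x_i$. The support therefore lies in one parity class, and $\sum_ix_i=0$ gives $x\in\{\pm u,\pm u'\}$. This proves the claim.

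Choose small disjoint caps of equal radius around these four points, on which the nonzero coordinates of the center keep their signs. Let $\varphi,\varphi'\ge0$ be continuous, supported in the caps around $u$ and $u'$ respectively, and positive at their centers. Put

$$y(x)=x+\bigl(\varphi(x)-\varphi(-x)\bigr)\mathbf 1_{\rm odd}+\bigl(\varphi'(x)-\varphi'(-x)\bigr)\mathbf 1_{\rm even}.$$

If $\varphi(x)>0$, then $y(x)$ is positive on the edge $\{0,4\}$ and negative on the edge $\{2,6\}$. It is also positive at some odd node, since its odd coordinates sum to $4\varphi(x)$. Each odd node has a neighbor in both edges, so $y(x)$ is good. The other three caps are treated in the same way, and at all remaining points $y(x)=x$ is good by the claim. ∎

**Theorem 8.** *The graph $V_8$ has a 3-witness.*

*Proof.* Let $y$ be as in Lemma 8. The open sets $U_e=\{x:y_i(x)y_j(x)<0\}$, for edges $e=ij$, cover $\mathbf S^3$. Take an even partition of unity and put

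$$c(x)=\sum_{e=ij}\lambda_e(x)\operatorname{sign}(y_i(x))\,(\mathbf e_i-\mathbf e_j).$$

Fix $x_0$, and write $A=A(y(x_0))$ and $B=B(y(x_0))$. On a small neighborhood of $x_0$, the function $\lambda_e$ vanishes unless $e$ joins $A$ and $B$. Moreover, for some $\eta>0$, we have $y\ge\eta$ on $A$ and $y\le-\eta$ on $B$ throughout this neighborhood. Finitely many such neighborhoods cover $\mathbf S^3$, so one value of $\eta$ serves for all of them.

Set $\hat y_i=\kappa(y_i/\eta)$. Let $x$ lie in one of these neighborhoods, and let $q$ have the same edge lengths as $\hat y(x)$. Then $q$ takes a constant value $q_A$ on $A$ and a constant value $q_B$ on $B$, and $\|q_A-q_B\|=2$. Hence $\sum_ic_i(x)q_i=q_A-q_B\ne0$, and $(\hat y,c)$ is a 3-witness. ∎

### 4.4 The graph $C_5\times C_2$ has no continuous realization in $\mathbb R^3$

This graph consists of two circuits $u_1\dots u_5$ and $v_1\dots v_5$ and the edges $u_iv_i$. We exhibit a closed path of edge lengths along which a rigid tetrahedron returns with the opposite orientation.

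**Theorem 9.** *If $C_5\times C_2$ is a minor of $G$, then $\mathrm{ced}(G)>3$.*

*Proof.* Keep $u_i$ at $(i,0,0)$, and let $P=(0,1,0)$ and $Q=(0,0,1)$. Start with $v_1,v_2$ at $P$ and $v_3,v_4,v_5$ at $Q$. In each of five time intervals, move one node linearly from one of these points to the other:

| Interval | Moving | At $P$ | At $Q$ |
|---|---|---|---|
| $[0,1]$ | $v_3$ | $v_1,v_2$ | $v_4,v_5$ |
| $[1,2]$ | $v_1$ | $v_2,v_3$ | $v_4,v_5$ |
| $[2,3]$ | $v_4$ | $v_2,v_3$ | $v_5,v_1$ |
| $[3,4]$ | $v_2$ | $v_3,v_4$ | $v_5,v_1$ |
| $[4,5]$ | $v_5$ | $v_3,v_4$ | $v_1,v_2$ |

Let $D(t)$ be the squared distance matrix at time $t$. The final configuration is obtained from the initial one by exchanging the last two coordinates, so $D(5)=D(0)$.

For a configuration $q$ in $\mathbb R^3$, let $(\alpha_t,\gamma_t)$ at the times $t=0,\dots,5$ be the positions under $q$ of

$$(v_1,v_4),\ (v_2,v_4),\ (v_2,v_5),\ (v_3,v_5),\ (v_3,v_1),\ (v_4,v_1),$$

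and interpolate linearly in between. In each interval, $\alpha_t$ is a convex combination of the positions of the nodes listed at $P$, and $\gamma_t$ of those listed at $Q$. Put

$$\Phi(t,q)=\det\bigl(q_{u_2}-q_{u_1},\ \alpha_t-q_{u_1},\ \gamma_t-q_{u_1}\bigr).$$

This function is continuous and translation invariant, and $\Phi(5,q)=-\Phi(0,q)$.

Suppose that $q$ realizes $D(t)$. The circuit $u_1\dots u_5$ has edge lengths $1,1,1,1,4$, so its nodes are equally spaced on a line. The two nodes listed at $P$ are joined by an edge of length zero, so both are placed at $\alpha_t$. Their edges to the first circuit prescribe the distances from $\alpha_t$ to two distinct points of the line, and hence to all its points. The same holds for $\gamma_t$. Finally, in every row an edge joins the two listed pairs, so $\|\alpha_t-\gamma_t\|=\|P-Q\|$.

Thus $q_{u_1},q_{u_2},\alpha_t,\gamma_t$ are congruent to $(1,0,0),(2,0,0),P,Q$, and $\Phi(t,q)=\pm1$.

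If $\mathrm{ced}(G)\le3$, Lemma 6 gives a continuous path $q(t)$ with $q(5)=q(0)$ along which $\Phi(t,q(t))$ never vanishes. But this function has opposite signs at $t=0$ and $t=5$, a contradiction. ∎

*Proof of Theorem 3.* The upper bounds are Lemma 3. For (i), we may assume that $G$ has an edge. Apply Theorem 7 and Lemma 7 to a component of largest tree-width.

For (ii), let $\mathrm{tw}(G)>d$. Then either $K_{d+2}$ is a minor of $G$, or $d=3$ and one of $K_{2,2,2}$, $V_8$, $C_5\times C_2$ is (Theorem 2). The cycle spaces of $K_{d+2}$ and $K_{2,2,2}$ are spanned by triangles. So Theorems 7 and 8 with Lemma 7, and Theorem 9, give $\mathrm{ced}(G)>d$ in all cases. ∎

## 5 Concluding remarks

The Main Theorem shows that the gluing construction of Lemma 2 uses the least dimension among all continuous constructions. In particular, no reorganization of the arguments of [4,5,13] for $V_8$ and $C_5\times C_2$ can make the resulting configurations continuous in the data.

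Two questions are left open. The first is the least rank of a continuous completion for a single graph. It is at least $\mathrm{gd}(G)$, and at most the smaller of the bounds in Lemma 2 and Theorem 4. We do not know whether it is four or five for one copy of $V_8$, or of $C_5\times C_2$. For two copies it is five, by Corollary 1.

The second is whether $\mathrm{ced}(G)=\mathrm{tw}(G)$ for every graph. Theorem 3 proves this when $\mathrm{tw}(G)\le4$ and when triangles span the cycle space. Since $\mathrm{ced}(\nabla G)=\mathrm{tw}(G)+1$, the general statement is equivalent to

$$\mathrm{ced}(\nabla G)\le\mathrm{ced}(G)+1,$$

the continuous counterpart of the question with which [13] closes.
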